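# The Number of Ellipsoids Needed for Safety-Preserving Robust Control of Stiff Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many ellipsoids a piecewise ellipsoidal safety certificate needs. We consider stabilizable continuous-time linear time-invariant (LTI) systems of order $n\ge2$ with origin-centered ellipsoidal constraints and a nonempty infinite-horizon discriminating kernel. The certificate is a time-varying invariant set that need only withstand a fraction $1/c$ of the disturbance. Let $\kappa$ be the ratio of the fastest to the slowest decay rate under the linear quadratic regulator. For fixed $n$ and fixed $c\ge c_n$, where $c_n=n^{O(n)}$, a union needs $\Theta((\log\kappa)^{n-1})$ ellipsoids in the worst case. A convex hull of possibly degenerate ellipsoids needs exactly $2^{n-1}$ once $\kappa$ is large. Both lower bounds hold for every $c\ge1$ and use no complexity assumption. We also give systems with only two time scales, at a ratio independent of $n$, on which a union needs exponentially many ellipsoids.

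## 1 Introduction

To guarantee hard constraints in the presence of disturbances, a safety controller keeps the state in a set from which safe operation can continue. The largest such set is the *discriminating kernel*. Gridding it is impractical beyond a few dimensions, so scalable methods use simpler sets and accept some conservatism.

Kaynama, Mitchell, Oishi and Dumont [1] use unions of time-varying ellipsoids, computed by ellipsoidal reachability [2]. A hybrid automaton follows these ellipsoids with a clock and intervenes at their boundaries. Each ellipsoid is cheap, and more can be added to enlarge the union. No bound is given on how many are needed for a given level of conservatism.

One might expect very few to suffice. For symmetric data the kernel is convex and symmetric, so by John's theorem one ellipsoid approximates it within a factor $\sqrt n$. A controller, however, needs an approximation that is also *invariant*.

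In this paper we show that invariance changes the count. On a stiff system, the disturbance sweeps the fast coordinates across their range while the slow ones barely move. Parts of the boundary of an invariant set must then be almost flat, however large the set may be. Ellipsoids produce such a boundary only if they come in many different thicknesses. The resulting lower bounds apply to every choice of ellipsoids, time partition and switching rule. We match them with the automaton of [1], modified to select a new ellipsoid at each clock reset.

Section 2 formulates the problem and Section 3 proves the lower bounds. Sections 4 and 5 give the offline and online parts of the construction. Section 6 treats a planar example, and Section 7 concludes.

### 1.1 Other Related Work

A single invariant ellipsoid underlies the peak-to-peak bound of Abedor, Nagpal and Poolla [3]. Venkatesh and Dahleh [4] showed that this bound can be arbitrarily conservative. Periodic single ellipsoids are optimized in [5]. Convex hulls of ellipsoids and piecewise semi-ellipsoidal sets have been proposed as richer templates [6–8].

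The closest lower bounds on the number of pieces that we know of are those of Ahmadi and Jungers [9]. They show that stable switched systems can require piecewise quadratic Lyapunov functions with arbitrarily many pieces. That obstruction disappears if a factor $\sqrt n$ of conservatism is allowed [10]. Ours persists for every factor, and covers time-varying and off-center ellipsoids. The recent coNP-completeness of verifying control invariance of a polytope [11] concerns a different difficulty, since an invariant box or product of balls is evident for our systems.

Powers of a logarithm are familiar from cap coverings of polytopes [12] and from volume growth in Hilbert geometries [13]. These results suggested our multi-scale count. They do not imply it, because our sets are nonconvex, vary in time, and need not approximate a prescribed body.

The upper bound combines a Whitney-type covering with the reset idea of [1] and triangular balanced coordinates of the kind used in [14]. A precedent for comparing quadratic and peak criteria within a factor depending only on the order is [15].

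### 1.2 Summary of Contributions

For stabilizable systems with centered ellipsoidal constraints and a nonempty kernel, we find the worst-case size of a certificate at any fixed conservatism $c\ge c_n$. For fixed $n$ and large $\kappa$, it is $\Theta((\log\kappa)^{n-1})$ for unions and exactly $2^{n-1}$ for convex hulls (Corollary 1).

We also exhibit a threshold. On a family with two time scales, multiplying $\kappa$ by $400$ raises the number of ellipsoids needed in a union from one to exponential in $n$ (Theorem 3).

## 2 Problem Formulation

Consider
$$\dot x=Ax+Bu+Gv,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad v\in\mathcal V, \tag{1}$$
with $n\ge2$, $(A,B)$ stabilizable, and state constraint $\mathcal K$. The sets $\mathcal K,\mathcal U,\mathcal V$ are nondegenerate ellipsoids centered at the origin. Elsewhere, an *ellipsoid* is any affine image of a closed Euclidean ball.

A *strategy* is a non-anticipative map from measurable disturbances to measurable controls. This includes every well-posed feedback. The kernel $\operatorname{Disc}=\operatorname{Disc}_{\mathbb R^+}(\mathcal K,\mathcal U,\mathcal V)$ consists of the states from which some strategy keeps $x(t)\in\mathcal K$ for all $t\ge0$ and all disturbances.

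**Definition 1 (Safe Tube).** A *safe tube* over $[0,\tau]$ or $[0,\infty)$ is a family of nonempty compact sets $W(t)\subseteq\mathcal K$ such that, from every $x\in W(s)$ at time $s$, some strategy keeps $x(t)\in W(t)$ for the rest of the horizon. It is an *$N$-piece* tube if each $W(t)$ is a union of at most $N$ ellipsoids, and an *$N$-hull* tube if each $W(t)$ is the convex hull of such a union.

No continuity in $t$ is required, and the individual pieces need not be invariant. In [1] the clock may always run at unit rate. The correctness proof there then shows that each terminal direction with a nonempty output yields a one-piece safe tube.

**Definition 2 (Stiffness).** Normalize $\mathcal U$ to the unit ball and write $\mathcal K=\{x:\|Cx\|\le1\}$. Let $P\succ0$ solve
$$A^TP+PA-PBB^TP+C^TC=0, \tag{2}$$
and put $F=-B^TP$. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the negated real parts of the eigenvalues of $A+BF$. The *stiffness* is $\kappa=\lambda_1/\lambda_n$.

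We say that a tube has *conservatism* $c\ge1$ if it is safe when $\mathcal V$ is replaced by $\mathcal V/c$. We ask how many ellipsoids such a tube needs when $\operatorname{Disc}\ne\emptyset$.

### 2.1 Preliminaries

Norms are Euclidean unless marked otherwise, and $\mathcal B(r)$ is the closed ball of radius $r$ about the origin. All lower bounds use the fully actuated system
$$\dot x=\Lambda(-x+u+v),\qquad \mathcal U=\mathcal B(1),\quad\mathcal V=\mathcal B(2),\quad\mathcal K=\mathcal B(r), \tag{3}$$
where $r\ge2$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $1=\lambda_1\ge\dots\ge\lambda_n>0$. The regulator multiplies all these rates by $\sqrt{1+r^{-2}}$, so $\kappa=1/\lambda_n$.

With $u=0$, the box $[-2,2]^n$ is invariant. By superposition, $\mathcal B(r-2\sqrt n)\subseteq\operatorname{Disc}$ when $r\ge2\sqrt n$. If there are only two distinct rates, a product of two balls of radius $2$ is invariant, and $2\sqrt n$ improves to $2\sqrt2$.

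**Lemma 1.** *Every safe tube of (3) satisfies*
$$e^{-\Lambda(t-s)}x+(I-e^{-\Lambda(t-s)})w\in W(t)\qquad\text{for } s\le t,\ x\in W(s),\ \|w\|\le1. \tag{4}$$

*Proof.* Against the strategy of Definition 1, play $v(\theta)=w-u(\theta-\delta)$, with $u=0$ before time $s$. Non-anticipativity determines both signals on successive intervals of length $\delta$. The resulting point of $W(t)$ differs from the point in (4) by
$$\int_s^te^{-\Lambda(t-\theta)}\Lambda\,\bigl(u(\theta)-u(\theta-\delta)\bigr)\,d\theta=O(\delta).$$
Let $\delta\to0$ and use that $W(t)$ is closed. ∎

In the information pattern of [1], the disturbance may play $v=w-u$ directly. Hence (4) and our lower bounds hold there too.

**Lemma 2 (Shallow Sections).** *Let $y$ be a linear functional with $y\le\bar y$ on an ellipsoid $E$. Suppose that $E$ meets $\{y=\bar y-D\}$, and let $0\le d<D$. If $E\cap\{y=\bar y-d\}$ is nonempty, its width in any direction is at most $2\sqrt{d/D}$ times that of $E$.*

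*Proof.* Lowering $\bar y$ to $\max_Ey$ subtracts the same amount from $d$ and $D$, which cannot increase $d/D$. So assume $\bar y=\max_Ey$. Write $E=q+S\mathcal B(1)$ and $y(q+Sz)=y(q)+\langle b,z\rangle$. Then $2\|b\|\ge D$. The section is the image of a lower-dimensional ball of squared radius
$$1-(1-d/\|b\|)^2\le2d/\|b\|\le4d/D.\qquad∎$$

## 3 Lower Bounds for Safety Analysis

### 3.1 Unions of Ellipsoids

We slice the tube at geometrically spaced depths below its top in the slowest coordinate. Each slice is invariant for the faster coordinates. By Lemma 2, the contribution of an ellipsoid decays geometrically from one slice to the next.

**Theorem 1 (Unions).** *Let $J\ge1$ be an integer, let $L\ge(32r^2)^J$ be an even integer, and take $\lambda_k=L^{1-k}$ in (3). Every $N$-piece safe tube over a horizon $\tau\ge2\kappa$ has*
$$N\ge\tfrac14\,(J/8)^{n-1}.$$

*Proof.* Set $\eta=1/(32r^2)$ and $p=1/\log_2(2r)\in(0,1)$. Then $(2r)^p=2$ and $(8\eta)^{p/2}=1/2$.

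A *$k$-chain* assigns to each of $2L^{k-1}$ consecutive integer times a nonempty finite list of ellipsoids in $[-r,r]^k$. We require the unions $W(t)$ to satisfy (4) at these times, in $\mathbb R^k$ and with the first $k$ rates. Let $\operatorname{wd}(E)$ be the width of $E$ in the coordinate $x_1$. The *mass* of the chain is the sum of $\operatorname{wd}(E)^p$ over all times and all listed ellipsoids. We claim that
$$\text{every $k$-chain has mass at least }(LJ/8)^{k-1}. \tag{5}$$
The tube gives an $n$-chain of mass at most $4NL^{n-1}$, so (5) implies the theorem.

We prove (5) by induction, numbering the times from $0$. For $k=1$, (4) shows that $W(1)$ contains an interval of length $2(1-e^{-1})>1$. Therefore $\sum\operatorname{wd}(E)^p\ge(\sum\operatorname{wd}(E))^p\ge1$. Now let $k\ge2$.

*Step 1: Connectedness.* Fix $x^0\in W(0)$. At each time, keep only the ellipsoids in the connected component of $W(t)$ containing $e^{-\Lambda t}x^0$. This does not increase the mass. It preserves (4), because the points that (4) produces from the component at time $s$ form a connected set containing $e^{-\Lambda t}x^0$. We may thus assume that each $W(t)$ is connected.

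*Step 2: Choice of times.* Put $y=e^{\lambda_kt}x_k$, and let $\bar y(t)$ be its maximum on $W(t)$. The motion (4) preserves $y$ when $w_k=0$, so $\bar y$ is nondecreasing. Its total increase is at most $(e^2+1)r<9r$.

For $t\ge L^{k-1}$, applying (4) to $x^0$ with $w=\pm e_k$ gives two values of $y$ that differ by at least $2(e-1)>1$. By connectedness, $y$ takes every value in $[\bar y(t)-1,\bar y(t)]$ on $W(t)$.

Divide the times $t\ge L^{k-1}$ into $L/2$ blocks of $2L^{k-2}$ consecutive times. Call a block *good* if $\bar y$ increases by at most $36r/L$ within it. At least $L/4$ blocks are good. Since $r\ge2$, we have $36r/L\le\eta^{J-1}$.

*Step 3: Slicing.* Take a good block starting at time $s$. For $j=0,\dots,J-1$, intersect the listed ellipsoids with the moving hyperplane
$$y=\bar y(s)-\eta^j,$$
discard empty sections, and delete the coordinate $x_k$. Each slice is nonempty at time $s$. By (4) with $w_k=0$, it stays nonempty and forms a $(k-1)$-chain on the block.

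Throughout the block, the depth of hyperplane $j$ below $\bar y(t)$ lies in $[\eta^j,2\eta^j]$. Consider a listed ellipsoid $E$ that meets some hyperplane, and let $j_0$ be the least such index. For $i\ge1$, Lemma 2 bounds the width of its section by hyperplane $j_0+i$ by
$$\sqrt{8\eta^i}\,\operatorname{wd}(E)\le(8\eta)^{i/2}\operatorname{wd}(E).$$
The sections of $E$ therefore have total mass at most $\sum_{i\ge0}2^{-i}\operatorname{wd}(E)^p=2\operatorname{wd}(E)^p$.

We have produced at least $LJ/4$ chains of dimension $k-1$, whose combined mass is at most twice that of the original chain. This proves (5). ∎

### 3.2 Convex Hulls of Ellipsoids

Since the kernel is convex, it is natural to replace the union by its convex hull. The count remains exponential.

**Theorem 2 (Convex Hulls).** *Let $\Gamma=65r^2$ and $L\ge2^{n+3}r\Gamma^n$, and take $\lambda_k=L^{1-k}$ in (3). Every $N$-hull safe tube over a horizon $\tau\ge2\kappa$ has $N\ge2^{n-1}$.*

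*Proof.* For $s\in\{-1,1\}^n$ and $0\le k\le n$, put $l(s,k)=\sum_{j>k}s_j\Gamma^je_j$. Let $\rho_t$ be the support function of $W(t)$. Set $D=2r\Gamma^n$, so that $r\|l(s,k)\|\le D$.

*Step 1: Choice of a time.* Fix $l=l(s,k)$ with $1\le k<n$. For $x\in\mathcal K$ and $\theta\ge0$,
$$|\langle l,e^{-\Lambda\theta}x-x\rangle|\le D\lambda_{k+1}\theta.$$
By (4), the function $g(t)=\rho_t(l)+D\lambda_{k+1}t$ is nondecreasing. Its increase over $[0,2\kappa]$ is at most $2D+2D\lambda_{k+1}\kappa\le4D\lambda_{k+1}\kappa$. The average of $g(t)-g(t-1/\lambda_k)$ over $t\in[\kappa,2\kappa]$ is therefore at most $4D/L$.

There are fewer than $2^n$ such vectors $l$, and $2^n\cdot4D/L\le1$. Hence at some $t\in[\kappa,2\kappa]$ all these increments are at most $1$. Fix this $t$.

Apply (4), with $w$ parallel to $e_k$, to a maximizer of $\langle l,\cdot\rangle$ on $W(t-1/\lambda_k)$. This gives points
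$$a,\ a+e_k\in W(t)\qquad\text{with}\qquad\langle l,a\rangle=\langle l,a+e_k\rangle\ge\rho_t(l)-1. \tag{6}$$
The same conclusion holds for $k=n$, where $l=0$.

*Step 2: Separation.* Write $l_s=l(s,0)$ and $\Delta_s(x)=\rho_t(l_s)-\langle l_s,x\rangle$. Say that $s$ and $s'$ *branch at $k$* if $k$ is the largest index at which they differ. Then $l_s$ and $l_{s'}$ equal $l(s,k)\pm\Gamma^ke_k$, up to remainders of norm at most $2\Gamma^{k-1}$. Evaluating them at the points (6) gives
$$\rho_t(l_s)+\rho_t(l_{s'})\ge2\rho_t(l(s,k))-2+\Gamma^k-4r\Gamma^{k-1}.$$
Consequently, for all $x,x'\in W(t)$,
$$\Delta_s(x)+\Delta_{s'}(x')+\Gamma^k\|x-x'\|\ge\Gamma^k-2-8r\Gamma^{k-1}\ge\Gamma^k/2. \tag{7}$$

*Step 3: Counting.* Each $l_s$ has a maximizer $x_s$ in one of the $N$ ellipsoids. If $N<2^{n-1}$, some ellipsoid $E=q+S\mathcal B(1)$ contains the maximizers for three sign vectors. Label them so that $s,s'$ branch at $k$ and $s,s''$ branch at a larger index. By (7), $\|x_s-x_{s'}\|\ge1/2$.

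Put $b=S^Tl_s$ and $b'=S^Tl_{s'}$. Since $\|S\|\le r$, we have $\|b-b'\|\le4r\Gamma^k$. If $b$ and $b'$ are nonzero, then
$$\frac12\le\|x_s-x_{s'}\|=\left\|S\Bigl(\frac b{\|b\|}-\frac{b'}{\|b'\|}\Bigr)\right\|\le\frac{2r\|b-b'\|}{\|b\|}.$$
Thus $\|b\|\le16r^2\Gamma^k$, which also holds if $b$ or $b'$ vanishes. It follows that $\Delta_s\le2\|b\|\le32r^2\Gamma^k$ on all of $E$.

Now apply (7) to $s,s''$ with $x=x'=x_{s''}$. We obtain $32r^2\Gamma^k\ge\Gamma^{k+1}/2$, contradicting $\Gamma=65r^2$. ∎

### 3.3 Two Time Scales

In Theorems 1 and 2 the stiffness grows with $n$. For unions and a fixed radius $r$, bounded stiffness already forces exponential growth.

**Theorem 3 (Threshold).** *Let $n\ge22r^2$, $b=\lfloor n/(22r^2)\rfloor$, $m=2b$ and $d=n-m$. Take $\Lambda=\operatorname{diag}(I_m,\kappa^{-1}I_d)$ in (3).*

1. *If $1\le\kappa\le r^2/4$, then $W(t)=\mathcal K$ is a safe tube over $[0,\infty)$.*
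2. *If $\kappa\ge100r^2$, every $N$-piece safe tube over a horizon $\tau\ge\kappa(2+\log2r)$ has*
$$N\ge\exp\Bigl(\frac n{40r^2}-1\Bigr).$$

*Proof.* For the first part take $u=0$. If $\|x\|\ge r$, then $x^T\Lambda x\ge4$, and so $x^T\Lambda v\le2\sqrt{x^T\Lambda x}\le x^T\Lambda x$. Hence $\|x\|$ cannot increase there.

For the second part, let $\Omega(t)$ be the projection of $W(t)$ on the $d$ slow coordinates. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. For $t\ge\kappa$, the set $\Omega(t)$ contains a ball of radius $1/2$ by (4), and it lies in a ball of radius $r$. Among the next $\lceil\kappa\log2r\rceil$ unit steps after time $\kappa$, one therefore satisfies
$$\operatorname{vol}\Omega(t+1)\le e^{d/\kappa}\operatorname{vol}\Omega(t).$$
By (4), the fiber of $W(t+1)$ over each point of $e^{-1/\kappa}\Omega(t)$ contains an $m$-dimensional ball of radius $1/2$. Thus
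$$\operatorname{vol}W(t+1)\ge2^{-m}\omega_me^{-2d/\kappa}\operatorname{vol}\Omega(t+1).$$

A piece of $W(t+1)$ has a shape matrix $Q\preceq r^2I$. Fischer's determinant inequality bounds $\det Q$ by $r^{2m}$ times the determinant of its slow block. The piece therefore has volume at most $(\omega_n/\omega_d)\,r^m\operatorname{vol}\Omega(t+1)$. Finally,
$$\frac{\omega_m\omega_d}{\omega_n}=\prod_{i=1}^b\frac{d/2+i}{i}\ge\Bigl(\frac nm\Bigr)^b.$$
Comparing volumes and using $22/8>e$ gives
$$N\ge e^{-2n/\kappa}\Bigl(\frac n{8r^2b}\Bigr)^b\ge\exp\Bigl(b-\frac n{50r^2}\Bigr)\ge\exp\Bigl(\frac n{40r^2}-1\Bigr).\qquad∎$$

## 4 A Matching Construction: Offline Phase

We return to the general system (1), with $F$ and $\lambda_i$ as in Definition 2. Set
$$h=\frac{\log(2\sqrt n)}{\lambda_1},\qquad\mu_i=\lambda_ih.$$
Since $n\ge2$, we have $\mu_i\ge1/\kappa$.

### 4.1 Reduction to First-Order Lags

**Proposition 1.** *There is a constant $c_n=n^{O(n)}$, depending only on $n$, with the following property. If $\operatorname{Disc}\ne\emptyset$, there is a smooth invertible matrix $R(t)$, periodic with period a multiple of $h$, such that $y=R(t)x$ satisfies:*

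1. *If $\|y\|_\infty\le3\sqrt n$, then $x\in\mathcal K$ and $Fx\in\mathcal U$.*
2. *If $x\in\operatorname{Disc}/c_n$, then $\|R(0)x\|_\infty\le1$.*
3. *If $\|y\|_\infty\le3\sqrt n$, $u=Fx$ and $v\in\mathcal V/c_n$, then*
$$\dot y_i=\lambda_i(-y_i+d_i)\qquad\text{with}\qquad|d_i|\le\frac1{4n}. \tag{8}$$

*Proof.* See the Appendix. ∎

### 4.2 Piecewise Ellipsoidal Covering

We cover $[-1,1]^n$ by ellipsoids that become thinner near its faces. The fastest coordinate needs no subdivision, which accounts for the exponent $n-1$.

Let $Q_1=\{0\}$ and $a_1=\sqrt n$. For $i\ge2$, let $Q_i$ consist of the $q_i\in[-1,1]$ such that
$$1+\mu_i-|q_i|=(1+\mu_i)\Bigl(1-\frac1{2\sqrt n}\Bigr)^j\quad\text{for some integer }j\ge0,$$
and put $a_i=a_i(q_i)=(1+\mu_i-|q_i|)/2$. For every $i$, including $i=1$,
$$a_i\ge\mu_i/2,\qquad|q_i|+2a_i\le e^{\mu_i}. \tag{9}$$
For $q\in Q=Q_1\times\dots\times Q_n$ and $0\le\sigma\le h$, define
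$$E_q(\sigma)=\Bigl\{y:\ \sum_i\Bigl(\frac{e^{\lambda_i\sigma}y_i-q_i}{a_i}\Bigr)^2\le\Bigl(1+\frac\sigma h\Bigr)^2\Bigr\}. \tag{10}$$

**Proposition 2.** *We have $|Q|\le(1+4\sqrt n\log(1+\kappa))^{n-1}$. Every $E_q(\sigma)$ lies in $\{\|y\|_\infty\le2\sqrt n\}$, and*
$$\bigcup_{q\in Q}E_q(h)\subseteq[-1,1]^n\subseteq\bigcup_{q\in Q}E_q(0). \tag{11}$$

*Proof.* The condition $|q_i|\le1$ forces $j\le2\sqrt n\log(1+1/\mu_i)\le2\sqrt n\log(1+\kappa)$. Each $j\ge1$ gives two points and $j=0$ gives one. This proves the count.

By (9), points of $E_q(\sigma)$ satisfy $|y_i|\le e^{\lambda_i(h-\sigma)}$. This gives the bound $2\sqrt n$ and the first inclusion.

Given $y\in[-1,1]^n$, let $q_i$ be the point of $Q_i$ between $0$ and $y_i$ that is closest to $y_i$. The spacing of $Q_i$ gives $|y_i-q_i|\le a_i/\sqrt n$, so $y\in E_q(0)$. ∎

Condition (11) is the controlled-invariance test of [1, Proposition 3], imposed on the union instead of on one ellipsoid.

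## 5 A Matching Construction: Online Phase

### 5.1 The Hybrid Controller

The controller stores a clock $\sigma=t\bmod h$ and an index $q\in Q$ with $y\in E_q(\sigma)$. In the *performance mode*, $y$ is in the interior of $E_q(\sigma)$ and any $u\in\mathcal U$ is allowed. Otherwise the controller is in the *safety mode* and applies $u=Fx$. At each clock reset it selects a new $q$ with $y\in E_q(0)$.

**Theorem 4 (Safety-Preserving Controller).** *Suppose that $\operatorname{Disc}\ne\emptyset$ for (1). Then*
$$W(t)=R(t)^{-1}\bigcup_{q\in Q}E_q(t\bmod h)$$
*is a periodic safe tube over $[0,\infty)$ for the disturbance set $\mathcal V/c_n$, and the controller above keeps the state in it. It has at most*
$$\bigl(1+4\sqrt n\log(1+\kappa)\bigr)^{n-1}$$
*pieces. For the same disturbance set, $R(t)^{-1}[-1,1]^n$ is a $2^{n-1}$-hull safe tube. Both tubes contain $\operatorname{Disc}/c_n$ at time $0$.*

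*Proof.* Propositions 1 and 2 show that both tubes lie in $\mathcal K$ and initially contain $\operatorname{Disc}/c_n$.

Between resets, put $p_i=(e^{\lambda_i\sigma}y_i-q_i)/a_i$ and $\phi=\|p\|-1-\sigma/h$. Whenever $\phi\ge0$ and $\|y\|_\infty\le3\sqrt n$, the control $Fx$ is admissible and is applied. By (8) and (9),
$$|\dot p_i|=\frac{e^{\lambda_i\sigma}\lambda_i|d_i|}{a_i}\le2\sqrt n\cdot\frac2h\cdot\frac1{4n}=\frac1{h\sqrt n}.$$
Thus $\dot\phi\le0$ at almost every such time. Since $\phi\le0$ implies $\|y\|_\infty\le2\sqrt n$, the function $\phi$ cannot become positive. The state therefore stays in the active piece, and (11) provides a new piece at the next reset. Using $u=Fx$ in both modes gives the strategy required by Definition 1.

By (8), the cube $[-1,1]^n$ is also invariant under $u=Fx$. It is the convex hull of its $2^{n-1}$ edges parallel to $e_1$, each of which is a degenerate ellipsoid. ∎

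**Corollary 1 (Worst-Case Size).** *Fix $n\ge2$ and $c\ge c_n$. Consider the systems (1) of order $n$ with $\operatorname{Disc}\ne\emptyset$ and stiffness at most $\kappa$. In the worst case, the least number of ellipsoids in an infinite-horizon tube of conservatism $c$ is:*

1. *$\Theta((\log\kappa)^{n-1})$ for unions as $\kappa\to\infty$, with constants depending on $n$ and $c$;*
2. *exactly $2^{n-1}$ for convex hulls, for all sufficiently large $\kappa$.*

*Both lower bounds hold for every $c\ge1$.*

*Proof.* Theorem 4 gives the upper bounds. For the lower bounds, take (3) with $r=2c\sqrt n$ and with the disturbance set enlarged to $\mathcal B(2c)$. The kernel contains the invariant box $[-2c,2c]^n$. A tube of conservatism $c$ for this system is a safe tube of (3).

Let $L$ be the largest even integer not exceeding $\kappa^{1/(n-1)}$. For large $\kappa$, Theorem 2 applies, and so does Theorem 1 with $J=\lfloor\log L/\log(32r^2)\rfloor$. ∎

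### 5.2 Remarks & Other Considerations

**Large conservatism.** Even for $c=2^{\operatorname{poly}(n)}$, the data in Theorem 2, and in Theorem 1 with $J=16$, can be chosen with polynomially many bits. A method that lists polynomially many ellipsoids therefore cannot guarantee such a factor, whether it takes their union or their convex hull.

**Implicit representations.** The lower bounds count ellipsoids and do not bound the running time of methods that describe them implicitly. For instance, the controller above finds $q$ one coordinate at a time and never enumerates $Q$.

**State-dependent clocks.** Definition 1 indexes the tube by real time. This covers [1], where slowing the clock is optional. It does not cover a scheme that is safe only because its clock rate depends on the state.

## 6 Example Application

The switching in Section 5 matters already in the plane. Take (3) with $n=2$, $r=30$ and $\Lambda=\operatorname{diag}(1,1/\kappa)$, where $\kappa=16r^2=14400$. The infinite-horizon kernel contains $\mathcal B(30-2\sqrt2)\supset0.9\,\mathcal K$.

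Suppose that a one-piece safe tube exists over $[0,6\kappa]$, and let $\ell(t)$ be its width in $x_2$. By (4), $\ell(\kappa)>1$. Also by (4), the ellipse $W(t+1)$ has chords of length at least $1$ parallel to $e_1$ over an $x_2$-interval of length $e^{-1/\kappa}\ell(t)$.

In an ellipse contained in $\mathcal B(r)$, such chords occupy at most the fraction
$$\sqrt{1-1/(4r^2)}\le e^{-1/(8r^2)}=e^{-2/\kappa}$$
of its $x_2$-width. Hence $\ell(t+1)\ge e^{1/\kappa}\ell(t)$, and $\ell(6\kappa)>e^5>2r$. This contradicts $W(6\kappa)\subseteq\mathcal K$.

Each terminal direction in [1] must supply a safe tube by itself. That method therefore certifies no state of this system over six slow time constants, for any partition and any set of directions.

## 7 Conclusions & Future Work

Invariance makes piecewise ellipsoidal sets far more expensive than the shape of the kernel suggests. For stabilizable systems with centered ellipsoidal constraints, fixed order and fixed conservatism $c\ge c_n$, unions need $\Theta((\log\kappa)^{n-1})$ ellipsoids in the worst case. Convex hulls need $2^{n-1}$ for large $\kappa$.

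The constant $c_n$ is large, and the constants in the lower bounds have not been optimized. We have not shown that the order for unions is attainable for every $c>1$. Whether the lower bounds persist for a scalar disturbance is also left open.

## Appendix: Proof of Proposition 1

Normalize $\mathcal U$ and $\mathcal V$ to unit balls.

*Step 1: Triangular coordinates.* Change coordinates so that $P=I$. Put $A_c=A-BB^T$ and $H=\begin{bmatrix}C\\-B^T\end{bmatrix}$. Equation (2) gives
$$A_c+A_c^T=-H^TH,\qquad A=-A_c^T-C^TC. \tag{12}$$
After an orthogonal change, $A_c$ is in upper real Schur form, with diagonal blocks $A_{kk}$ of size one or two. In this appendix, indices refer to blocks, and $\lambda_k$ is the decay rate of $A_{kk}$, in no particular order.

Let $H_k$ be the block columns of $H$ and $G_k$ the block rows of $G$. By (12),
$$\|H_k\|^2\le-2\operatorname{tr}A_{kk}\le4\lambda_k,\qquad A_{kj}=-H_k^TH_j\quad(j>k).$$
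Set $\xi_k=\sqrt{\lambda_k}\,x_k$, $g_k=G_k/\sqrt{\lambda_k}$ and $\alpha_{kj}=A_{kj}/\sqrt{\lambda_k\lambda_j}$ for $j>k$. Then $\|\alpha_{kj}\|\le4$ and $\|Hx\|\le2\sum_k\|\xi_k\|$. Under $u=Fx$,
$$\dot\xi_k=A_{kk}\xi_k+\lambda_k\Bigl(\sum_{j>k}\alpha_{kj}\xi_j+g_kv\Bigr). \tag{13}$$

*Step 2: The diagonal blocks.* We claim that for each $\theta\in(0,1)$ there is $T_k$ with $\|T_k\|\le4/\theta$, $\|T_k^{-1}\|\le1$ and
$$T_kA_{kk}T_k^{-1}=-\lambda_kI+\Sigma_k+Z_k,\qquad\Sigma_k^T=-\Sigma_k,\quad\|Z_k\|\le\theta\lambda_k. \tag{14}$$
For a scalar block take $T_k=1$. For a block of size two, (12) shows that the symmetric part has eigenvalues in $[-2\lambda_k,0]$. In a suitable orthonormal basis,
$$A_{kk}+\lambda_kI=\begin{bmatrix}0&a\\-b&0\end{bmatrix},\qquad a\ge b>0,\quad a-b\le2\lambda_k.$$
Conjugate by $\operatorname{diag}(1,\gamma)$, where $\gamma=\min\{\sqrt{a/b},4/\theta\}$. The off-diagonal entries become $a/\gamma$ and $-b\gamma$. If $\gamma=\sqrt{a/b}$, the result is skew. Otherwise $b<a/16$, so $a\le4\lambda_k$ and $b\gamma\le a/\gamma\le\theta\lambda_k$. This proves (14).

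Taking $\theta=1/2$, and using the eigenvalues of the symmetric part, we obtain for $s\ge0$
$$\|e^{A_{kk}s}\|\le8e^{-\lambda_ks/2},\qquad\|e^{-A_{kk}s}\|\le e^{2\lambda_ks}. \tag{15}$$

*Step 3: Bounds from a nonempty kernel.* Call a trajectory *safe* if its inputs are admissible and it stays in $\mathcal K$ for all $t\ge0$. Along it, $z=(Cx,u)$ has norm at most $\sqrt2$. By (12), $\dot x=-A_c^Tx-H^Tz+Gv$. In blocks,
$$\dot\xi_k=-A_{kk}^T\xi_k+\lambda_k(f_k+g_kv),\qquad f_k=-\sum_{j<k}\alpha_{jk}^T\xi_j-\frac{H_k^Tz}{\sqrt{\lambda_k}}.$$
In particular, $\|f_k\|\le3+4\sum_{j<k}\|\xi_j\|$. Since the trajectory is bounded,
$$\xi_k(t)=-\lambda_k\int_0^\infty e^{A_{kk}^Ts}(f_k+g_kv)(t+s)\,ds. \tag{16}$$

Suppose that $\|f_k\|\le\varphi_k$ along every safe trajectory. This holds for $k=1$ with $\varphi_1=3$. Fix $x_0\in\operatorname{Disc}$. For any disturbance $v$, both $v$ and $-v$ admit safe trajectories from $x_0$. Subtracting their formulas (16) at $t=0$ and using (15) gives
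$$\Bigl\|\lambda_k\int_0^\infty e^{A_{kk}^Ts}g_kv(s)\,ds\Bigr\|\le16\varphi_k.$$
For a unit vector $\nu$, choose $v(s)$ to be a unit vector aligned with $g_k^Te^{A_{kk}s}\nu$, and take the inner product with $\nu$. Summing over an orthonormal basis, which has at most two vectors, yields
$$32\varphi_k\ge\lambda_k\int_0^\infty\|g_k^Te^{A_{kk}s}\|\,ds\ge\lambda_k\|g_k\|\int_0^\infty e^{-2\lambda_ks}ds=\tfrac12\|g_k\|.$$
Thus $\|g_k\|\le64\varphi_k$. By (16), $\|\xi_k\|\le1040\varphi_k$ along every safe trajectory, and we may take $\varphi_{k+1}=3+4160\sum_{j\le k}\varphi_j$.

By induction there is $\beta_n=2^{O(n)}$ such that, for all $k$,
$$\|g_k\|\le\beta_n,\qquad\|\xi_k\|\le\beta_n\ \text{ on }\operatorname{Disc}. \tag{17}$$

*Step 4: Scaling and rotation.* Set
$$\theta=\frac1{48n^2},\qquad M=\frac{16n}{\theta^2},\qquad c_n=\frac{64nM^n\beta_n}{\theta},$$
and take $T_k$ from (14). Choose an integer $m$ with $2\pi/(mh)\le\theta\min_k\lambda_k$. Round the rotation frequency of each $\Sigma_k$ to a multiple of $2\pi/(mh)$ and absorb the error in $Z_k$, so that $\|Z_k\|\le2\theta\lambda_k$. Define
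$$y_k=e^{-\Sigma_kt}M^kT_k\xi_k.$$
This change of coordinates has period $mh$.

If $\|y\|_\infty\le3\sqrt n$, every block has $\|y_k\|\le3n$. Hence $\|Hx\|\le6n^2/M\le1$, which proves part 1.

On $\operatorname{Disc}/c_n$, (17) gives $\|y_k\|\le4M^n\beta_n/(\theta c_n)\le1$, which proves part 2.

Finally, (13), (14) and (17) give $\dot y_k=\lambda_k(-y_k+d_k)$ with
$$\|d_k\|\le2\theta\cdot3n+\frac{16}{\theta M}\cdot3n^2+\frac{4M^n\beta_n}{\theta c_n}=\frac1{8n}+\frac1{16n}+\frac1{16n}=\frac1{4n}.$$
Listing the scalar coordinates in order of decreasing rate proves part 3. ∎
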